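# Move the Origin: Sharp Error Floors for Rolling Level × Shape Forecasts

Claude

*Autonomous unpublished manuscript*

## Abstract

How much can a better Level improve a Level × Shape forecast? We score forecasts of the next cycle from every origin of a record with period $P$, wrapped into a circle, and allow the Levels to be chosen with knowledge of the future. Without any stochastic model, the error is still at least a constant multiple of the error of a simple seasonal rule.

(a) **Frozen Shapes.** With $r<P$ fixed periodic Shapes, the MSE relative to Seasonal Naive, averaged over phases, is at least an explicit sharp constant. It equals $(1-P^{-2})/12$ for $r=1$ and is about $1/(\pi^2r)$ for $1\ll r\ll P$. (b) **One Shape per origin phase.** The rank-1 constant survives against a per-phase seasonal AR(1), and no such floor exists at rank 2. (c) **Horizon Shapes.** With $r<P$ fixed Shapes indexed by lead time, we find the sharp constant against a seasonal AR($r$). (d) **FLAIR.** On noiseless, slowly modulated series, FLAIR's two-cycle Shape can beat the true Shape by an unbounded factor. In log error it has a floor of its own, whose constant depends on how much consecutive cycles differ in proportions.

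## 1 Introduction

If a forecaster could read its Level from the future, how accurate would it be? FLAIR (Honda, 2026) reshapes a periodic series into a matrix with one column per cycle and forecasts the next column as a Level times a Shape. Honda finds that these matrices are close to rank-1, and that eight more elaborate Shape estimators bring no significant gain. The resulting advice is to freeze the Shape and put the effort into the Level. We determine how far that advice can go.

**Observation: the reshape depends on where it is cut.** An hourly series can be cut into days at midnight or at any of 23 other hours, and a rolling forecaster meets all 24 cuts. At one cut, a rank-1 matrix can have arbitrary Levels. Across cuts the windows overlap, and each window ties the Levels of its neighbours together. A rank-1 fit that is good at every cut therefore forces today to resemble yesterday.

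**Negative result: one frozen Shape gains at most a factor of about 12.** The factor is in per-phase MSE against Seasonal Naive, and the bound holds even if the Shape and all Levels are chosen in hindsight. We also treat three other ways of choosing Shapes.

| Shapes | Benchmark | Floor | Result |
|---|---|---|---|
| $r$, indexed by target phase | Seasonal Naive, per phase | $\kappa_r$ | Theorem 1 |
| 1, indexed by target and origin phase | seasonal AR(1), per phase | $\kappa_1$ | Theorem 2 |
| $r$, indexed by lead time | seasonal AR($r$) | $\gamma_r$ | Theorem 3 |
| FLAIR's two-cycle average | $y_{t-P}^{3/2}y_{t-3P}^{-1/2}$, log error | $4\kappa_1/(1+\Lambda)^2$ | Theorem 4 |

Here $\Lambda\ge1$ bounds the change of proportions between consecutive cycles, and for $1\le r<P$,

$$\kappa_r=\frac1{4P^2}\sum_{m=0}^{P-r-1}\csc^2\frac{\pi(r+1+2m)}{2P},\qquad 
\gamma_r=\frac{r!^2}{(2r)!\,(2r+1)!}\prod_{k=1}^r\Big(1-\frac{k^2}{P^2}\Big).$$

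In particular, $\kappa_1=\gamma_1=(1-P^{-2})/12$. We set $\kappa_P=0$.

**Contributions.** (i) Floors for the first three classes, with constants that are optimal for every $P$ and $r$ (Sections 3 and 4). (ii) A converse to Honda's Proposition 1: slow amplitude gives a nearly rank-1 reshape, and nearly rank-1 reshapes at all cuts of a phase-standardized series force strong seasonal correlation (Section 4.1). (iii) For FLAIR's own Shape, an example that breaks the frozen floor and a bound on what any Level forecaster can add (Section 5).

## 2 Overlapping Windows Tie the Levels Together

Fix $P\ge2$. The record $y$ is real, has length $N=nP$, and is indexed modulo $N$. The *phase* of $t$ is $t\bmod P$. We write $\langle f\rangle$ for the mean of $f_t$ over all $t$, and $\langle f\rangle_j$ for its mean over phase $j$.

Each origin $c$ issues forecasts $\hat y_{t|c}$ for the window $I_c=\{c+1,\dots,c+P\}$. The errors are

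$$\mathrm{MSE}_j=\frac1N\sum_c\ \sum_{t\in I_c,\ t\equiv j}(\hat y_{t|c}-y_t)^2,\qquad \mathrm{MSE}=\frac1P\sum_j\mathrm{MSE}_j .$$

Our benchmarks use lags of at least $P$, so they apply at every lead time in the window:

$$\mathrm{SN}_j=\langle(y_t-y_{t-P})^2\rangle_j,\qquad \mathrm{AR}_j=\min_\rho\langle(y_t-\rho y_{t-P})^2\rangle_j,$$

$$\mathrm{SAR}(r)=\min_{\beta}\Big\langle\Big(y_t-\sum_{k=1}^r\beta_ky_{t-kP}\Big)^2\Big\rangle .$$

The autoregressive coefficients, like the Shapes, are fitted to the record.

The mechanism is clearest for a flat Shape. The best Level is then the window mean, and the error is

$$[\![z]\!]^2=\frac1N\sum_c\operatorname{Var}_{t\in I_c}(z_t).$$

With $u_d=d/P$, we use two elementary facts:

$$(1-u_d)a^2+u_db^2\ge u_d(1-u_d)(a+b)^2,\qquad \sum_{d=1}^{P-1}u_d(1-u_d)=2P\kappa_1. \tag{1}$$

In the first, the two sides differ by $((1-u_d)a-u_db)^2$.

**Lemma 1 (Flat Shape).** *Every real or complex record $z$ satisfies $[\![z]\!]^2\ge\kappa_1\langle|z_t-z_{t-P}|^2\rangle$.*

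*Proof.* Put $\delta_d^2=\langle|z_{t+d}-z_t|^2\rangle$. The variance of a window is $P^{-2}\sum_{t<t'}|z_t-z_{t'}|^2$, so

$$[\![z]\!]^2=\frac1P\sum_{d=1}^{P-1}(1-u_d)\delta_d^2=\frac1{2P}\sum_{d=1}^{P-1}\big[(1-u_d)\delta_d^2+u_d\delta_{P-d}^2\big]. \tag{2}$$

Apply (1) and the triangle inequality $\delta_d+\delta_{P-d}\ge\delta_P$. ∎

**Wrapping is an end effect.** For an unwrapped record, drop the windows and benchmark terms that cross the end, keeping the same normalizers. The benchmark errors can only fall. Giving zero Levels to the $P-1$ crossing windows shows that the MSE floors in Theorems 1–3 remain true once $Y^2/n$ is added to each $\mathrm{MSE}_j$. Here $Y=\max_t|y_t|$ after any offset is removed.

## 3 Frozen Shapes Stay Within a Constant of Seasonal Naive

A forecaster with $r$ *frozen Shapes* has the form

$$\hat y_{t|c}=S_0(t\bmod P)+\sum_{k=1}^rL_k(c)\,S_k(t\bmod P). \tag{3}$$

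The offset $S_0$ covers a positivity shift or row centering. All $S_k(j)$ and $L_k(c)$ are arbitrary real numbers and may depend on the whole record.

**Theorem 1 (Sharp floor for $r$ frozen Shapes).** *Let $1\le r<P$. If every $\mathrm{SN}_j$ is positive, then every forecaster (3) satisfies*

$$\frac1P\sum_j\frac{\mathrm{MSE}_j}{\mathrm{SN}_j}\ \ge\ \kappa_r. \tag{4}$$

*No larger constant holds for all records, even if the Levels must be linear functions of the last $P$ observations.*

*More generally, let $J$ be any set of $p>r$ phases with $\mathrm{SN}_j>0$. Then the average of $\mathrm{MSE}_j/\mathrm{SN}_j$ over $J$ is at least $\kappa_{\lceil rP/p\rceil}$.*

*Proof sketch.* Sort each window by phase. Moving the origin by one step changes a single coordinate, by exactly one Seasonal Naive error. The total spectrum of these increments is therefore $2\pi/P$-periodic and cannot concentrate near one frequency. After normalization it has mass $P$, of which $r$ Shapes remove at most $r$. The cheapest placement of the remaining mass gives $\kappa_r$. Appendix A has the full proof.

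The trapezoid and midpoint rules for the convex function $\csc^2$ give

$$\frac1{2\pi P}\cot\frac{\pi(r+1)}{2P}\le\kappa_r\le\frac1{2\pi P}\cot\frac{\pi r}{2P}.$$

So while $r\ll P$, the largest possible gain grows only linearly in $r$. For hourly data, $\kappa_1,\kappa_2,\kappa_3\approx0.083,\ 0.047,\ 0.032$.

Honda reports absolute errors, for which the rank-1 floor is also explicit.

**Proposition 1 (Absolute error, floor $1/4$).** *Let $P$ be even, and suppose $\mathrm{SA}_j=\langle|y_t-y_{t-P}|\rangle_j$ is positive for all $j$. Define $\mathrm{MAE}_j$ like $\mathrm{MSE}_j$, with absolute errors. Every forecaster (3) with $r=1$ satisfies $\frac1P\sum_j\mathrm{MAE}_j/\mathrm{SA}_j\ge\frac14$, and equality is attained.*

*Proof.* Subtract $S_0$ and pair each phase $j$ with $k=j+P/2$. It suffices to show that the two ratios sum to at least $1/2$.

If $S_1(j)=0$, then $\mathrm{MAE}_j=\langle|y_t|\rangle_j\ge\mathrm{SA}_j/2$, and likewise for $k$. Otherwise rescale the two phases so that $S_1(j)=S_1(k)=1$, which preserves both ratios. In each window, the targets of these two phases now share one forecast. Phase $j$ comes first for half of the origins, so

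$$\mathrm{MAE}_j+\mathrm{MAE}_k\ge\tfrac12\langle|y_{t+P/2}-y_t|\rangle_j+\tfrac12\langle|y_{t+P/2}-y_t|\rangle_k\ge\tfrac12\max(\mathrm{SA}_j,\mathrm{SA}_k).$$

For equality, take $y_t=(-1)^{\lfloor t/P\rfloor}$ with $n$ even, a flat Shape, and the majority sign of the window as Level. The mean absolute error is $2P^{-2}\sum_{d=0}^{P-1}\min(d,P-d)=1/2$, while $\mathrm{SA}_j=2$. ∎

**Scope.** Both the averaging over origins and the per-phase normalization are needed. A series that is constant within each day is fitted exactly from midnight origins. A series supported on one phase is fitted exactly from all origins, although its total Seasonal Naive error can be positive. For raw MSE, Theorem 1 gives $\mathrm{MSE}\ge\frac pP\kappa_{\lceil rP/p\rceil}\min_{j\in J}\mathrm{SN}_j$.

## 4 Other Ways to Freeze Have Floors Too

### 4.1 A Separate Shape for Each Cut Keeps the Constant

An SVD chooses a new Shape for each cut. The corresponding forecasters are

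$$\hat y_{t|c}=L(c)\,S(t\bmod P,\ c\bmod P). \tag{5}$$

Let $\mathbf M_c$ be the $P\times n$ reshape that starts at $y_{c+1}$. Let $r_1(c)=\sigma_1^2/\sum_k\sigma_k^2$ be its rank-1 energy.

**Theorem 2 (Rank-1 at every cut ⇒ seasonal AR(1)).** *If every $\mathrm{AR}_j$ is positive, then every forecaster (5) satisfies*

$$\frac1P\sum_j\frac{\mathrm{MSE}_j}{\mathrm{AR}_j}\ge\kappa_1,$$

*and the constant is optimal. For any record in which each phase has mean 0 and variance 1, with lag-$P$ correlation $\rho_j$ at phase $j$,*

$$\sum_{c=0}^{P-1}\big(1-r_1(c)^2\big)\ \ge\ 2\kappa_1\sum_{j=0}^{P-1}(1-\rho_j^2). \tag{6}$$

*Proof sketch.* Repeat Lemma 1 for the lines spanned by the rows of the reshapes, using the sine of the angle as distance. See Appendix B.

The theorem does not extend to rank 2, even against longer autoregressions. Fix $q\ge1$ and let $q+1$ divide $n$. Set $y_t=1$ if $q+1$ divides $\lfloor t/P\rfloor$, and $y_t=0$ otherwise. Each window has at most two constant pieces, with a break determined by $c\bmod P$, so two Shapes per cut give zero error. Yet in every phase $y_t$ is orthogonal to its first $q$ seasonal lags, so $\mathrm{AR}_j=\mathrm{SAR}(q)=1/(q+1)$.

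### 4.2 Horizon Shapes Are Floored by $r$ Seasonal Lags

A model whose last layer is a fixed linear map of rank $r$ indexes its Shapes by lead time:

$$\hat y_{c+h|c}=\sum_{k=1}^rL_k(c)\,S_k(h),\qquad h=1,\dots,P. \tag{7}$$

Such Shapes can follow a trend or a slow oscillation, so Seasonal Naive is no longer the right benchmark. A fixed periodic offset can be handled by subtracting it from $y$ first.

**Theorem 3 (Sharp floor for $r$ horizon Shapes).** *Let $1\le r<P$. On every record, every forecaster (7) satisfies*

$$\mathrm{MSE}\ \ge\ \gamma_r\,\mathrm{SAR}(r).$$

*The constant is optimal for every $P$ and $r$.*

However large the model that computes the Levels, $r$ scalars thus come within a factor $1/\gamma_r$ of it. As $P\to\infty$ this factor is $12,\ 720,\ 100800$ for $r=1,2,3$. The two ways of indexing Shapes have the same constant at rank 1 and separate quickly afterwards.

The proof rests on an inequality for pure tones. For $|\zeta|=1$, let $\mathbf v(\zeta)=P^{-1/2}(1,\zeta,\dots,\zeta^{P-1})$.

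**Lemma 2 (Distance from a tone to $r$ other tones).** *For $1\le r<P$ and any $\zeta_0,\dots,\zeta_r$ on the unit circle,*

$$\operatorname{dist}^2\big(\mathbf v(\zeta_0),\ \operatorname{span}\{\mathbf v(\zeta_1),\dots,\mathbf v(\zeta_r)\}\big)\ \ge\ \gamma_r\prod_{k=1}^r|\zeta_0^P-\zeta_k^P|^2.$$

*The ratio of the two sides tends to 1 when the points are distinct and all tend to 1.*

*Proof sketch of Theorem 3.* The MSE is at least a ratio of two sums of Gram determinants, taken over sets of $r+1$ and of $r$ frequencies. $\mathrm{SAR}(r)$ is the same kind of ratio for Vandermonde determinants in $\zeta^P$. A monotone coupling of determinantal measures matches the larger sets with subsets of size $r$, and Lemma 2 compares each matched pair. Appendices C and D prove the lemma and the theorem.

## 5 FLAIR's Shape Is Not Frozen, and That Matters

FLAIR holds its Shape fixed within one forecast but recomputes it at each origin. Let $y>0$ be the series after the positivity shift, with $P$ and the shift held fixed. Count cycles back from the origin. For $t\in I_c$, the $K=2$ Shape of Honda (2026, Section 3.2) is

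$$S_{t|c}=\tfrac12\big(p^{(1)}_{t|c}+p^{(2)}_{t|c}\big),\qquad p^{(k)}_{t|c}=\frac{y_{t-kP}}{L_{c,k}},\qquad L_{c,k}=\sum_{t'\in I_c}y_{t'-kP}.$$

### 5.1 The Recent Shape Can Beat the True Shape

Take any positive periodic Shape $s$ and the noiseless series

$$y_t=A(t)\,s(t\bmod P),\qquad A(t)=\exp\big(\cos(2\pi t/N)\big). \tag{8}$$

For large $n$, it satisfies the slow-amplitude hypothesis of Honda's Proposition 1.

**Proposition 2 (Unbounded gain over frozen Shapes).** *On (8), the causal forecast $\hat y_{t|c}=(2L_{c,1}-L_{c,2})S_{t|c}$ has $\mathrm{MSE}_j/\mathrm{SN}_j=O(n^{-2})$ at every phase, as $n\to\infty$.*

*Proof.* Put $g_c=P(\log A)'(c)=O(1/n)$. By Taylor expansion, $y_{t-kP}=y_t(1-kg_c+O(n^{-2}))$ for $k=1,2$, uniformly in $c$ and $t\in I_c$. Summing over the window gives $L_{c,k}=L_{c,0}(1-kg_c+O(n^{-2}))$. Hence

$$S_{t|c}=\frac{y_t}{L_{c,0}}\big(1+O(n^{-2})\big),\qquad 2L_{c,1}-L_{c,2}=L_{c,0}\big(1+O(n^{-2})\big).$$

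So $\mathrm{MSE}_j=O(s(j)^2n^{-4})$, whereas $\mathrm{SN}_j\asymp s(j)^2n^{-2}$. ∎

By Theorem 1, the true Shape $s$ with oracle Levels is worse by a factor of order at least $n^2$. For fixed $P$, so is any set of fewer than $P$ frozen Shapes. The reason is that recent proportions contain the slope of the amplitude within the cycle, which a periodic Shape cannot carry.

### 5.2 A Better Level Has Bounded Value

Let $\Lambda$ be the largest of the ratios $p^{(1)}_{t|c}/p^{(2)}_{t|c}$ and their reciprocals. Let MSLE be the mean of $\log^2(\hat y_{t|c}/y_t)$ over all $c$ and $t\in I_c$.

**Theorem 4 (Floor for FLAIR's Shape with any Level).** *For every positive record and all positive Levels, the forecast $\hat y_{t|c}=L(c)S_{t|c}$ satisfies*

$$\mathrm{MSLE}\ \ge\ \frac{4\kappa_1}{(1+\Lambda)^2}\,\big\langle\log^2(\check y_t/y_t)\big\rangle,\qquad \check y_t=y_{t-P}\sqrt{y_{t-P}/y_{t-3P}}.$$

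*On (8) with the best Levels, $\Lambda\to1$ and the ratio of the two sides tends to 1 as $n\to\infty$.*

*Proof.* The formula for $[\![\cdot]\!]$ also defines a seminorm on arrays indexed by $(t,c)$. It ignores terms that depend only on $c$.

Put $w_t=\log(y_t/y_{t-P})$ and $z_t=w_t+\frac12w_{t-P}$. Let $u_{t|c}=\log(p^{(1)}_{t|c}/p^{(2)}_{t|c})$ and $\psi(u)=\log\cosh(u/2)$. Up to terms depending only on $c$,

$$u_{t|c}=w_{t-P},\qquad \log(y_t/S_{t|c})=z_t-\psi(u_{t|c}).$$

The minimum of MSLE over the Levels is therefore $[\![z-\psi(u)]\!]^2$.

On $|u|\le\log\Lambda$, the function $\psi$ is $\eta/2$-Lipschitz with $\eta=(\Lambda-1)/(\Lambda+1)$. Shift invariance and the triangle inequality give $[\![z]\!]\ge\frac12[\![w]\!]$. Thus $[\![\psi(u)]\!]\le\frac\eta2[\![w]\!]\le\eta[\![z]\!]$, and

$$(1-\eta)[\![z]\!]\le[\![z-\psi(u)]\!]\le(1+\eta)[\![z]\!].$$

Now apply Lemma 1, noting that $1-\eta=2/(1+\Lambda)$ and $z_t-z_{t-P}=\log(y_t/\check y_t)$.

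On (8), the proof of Proposition 2 shows that $\Lambda\to1$. Moreover, $z$ is a nonzero sinusoid of frequency $2\pi/N$, so $\delta_d/\delta_P\to u_d$ in (2). Hence $[\![z]\!]^2/\delta_P^2\to\kappa_1$. ∎

When proportions are stable from cycle to cycle, no replacement for FLAIR's Ridge can beat the parameter-free rule $\check y$ by much more than a factor $1/\kappa_1$ in MSLE.

## 6 Related Work

The SVD of a period reshape is an old tool for extracting periodic patterns (Kanjilal and Palit, 1995; Khoshrou and Pauwels, 2018). The closest work is Honda (2026), whose approximation bound and minimax analysis concern a single cut. Later compact forecasters also separate a periodic profile from its dynamics (TinyCycle, 2026). PhaseFormer+ (2026) analyses a level–shape split under a seasonal random-walk model. Information-theoretic limits on forecasting (Catt, 2026) restrict what the forecaster knows. Our floors restrict only the form of its output. We know of no earlier bounds of this kind against seasonal benchmarks.

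Barratt, Dong and Boyd (2021) study low-rank forecasters, including the form (7). They note that true windows have a shift structure that forecasts may lack, and they penalize the discrepancy. Our bounds use the same overlap. The link between exact low rank and linear recurrences is classical in singular spectrum analysis (Golyandina et al., 2001). Theorem 3 is a sharp approximate version of that link at lag $P$.

Approximating a Toeplitz covariance by few frequencies is studied by Eldar et al. (2019) and Kapralov et al. (2022). Batenkov et al. (2018) bound singular values of Vandermonde matrices with clustered nodes by passing to powers of the nodes. The small-cluster limit behind $\gamma_r$ is classical (see Slepian, 1978). Lemma 2 shows that the limiting constant holds for all node positions.

Three techniques are borrowed. The Fourier rearrangement in Appendix A follows the idea of Li and Yau (1983). Comparing an eigenvalue tail with a ratio of sums of Gram determinants comes from volume sampling (Deshpande et al., 2006). The monotone coupling is due to Lyons (2003).

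## 7 Conclusion

Once every origin is scored, the way the Shapes are chosen limits what any Level can achieve. One frozen Shape gains at most a factor of about 12 over Seasonal Naive in per-phase MSE. Further periodic Shapes raise this limit only linearly while $r\ll P$. FLAIR escapes the limit by re-estimating its Shape, and then meets a similar one against a rule with two seasonal lags.

These are guarantees for all records, and they need not be tight on a given benchmark. In particular, they do not say that FLAIR's reported relMASE of 0.838, measured under a different protocol, is close to optimal.

## Appendix A: Proof of Theorem 1

We prove the statement for a set $J$ of $p$ phases. Put $q=\lceil rP/p\rceil$. We may assume $q<P$, since $\kappa_P=0$.

**Step 1: Normalization.** Subtracting $S_0$ and rescaling individual phases preserves both the form (3) and the ratios. So assume $S_0=0$ and $\mathrm{SN}_j=1/n$ for $j\in J$.

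Let $W_c\in\mathbb R^J$ list the values of $y$ on $I_c$ by phase. Let $Q$ be the orthogonal projection of $\mathbb R^J$ onto the orthogonal complement of the Shapes restricted to $J$. Then $\operatorname{tr}Q\ge p-r$, and

$$\frac1p\sum_{j\in J}\frac{\mathrm{MSE}_j}{\mathrm{SN}_j}\ge\frac1{pP}\sum_c\|QW_c\|^2, \tag{9}$$

with equality for least-squares Levels.

**Step 2: The increments have a periodic spectrum.** The increment $X_c=W_c-W_{c-1}$ equals $(y_{c+P}-y_c)\mathbf e_{c\bmod P}$ if the phase of $c$ is in $J$, and is zero otherwise. Hence $\sum_cX_cX_c^\top$ is the identity on $\mathbb R^J$.

For $\xi\in\frac{2\pi}N\mathbb Z$ modulo $2\pi$, define

$$\hat X(\xi)=N^{-1/2}\sum_cX_ce^{-i\xi c},\qquad B(\xi)=\|\hat X(\xi)\|^2,\qquad b(\xi)=\|Q\hat X(\xi)\|^2.$$

Then $0\le b\le B$ and $B(0)=0$. By Parseval, $\sum B=p$ and $\sum b=\operatorname{tr}Q\ge p-r$.

Coordinate $j$ of $X_c$ is supported on $c\equiv j$. Shifting $\xi$ by $2\pi/P$ therefore multiplies coordinate $j$ of $\hat X$ by $e^{-2\pi ij/P}$. Thus $B$ is $2\pi/P$-periodic.

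**Step 3: Thresholding.** Let $\omega(\xi)=\frac14\csc^2(\xi/2)$ and $\tau=\omega(\pi q/P)$. Put $g=(\tau-\omega)_+$, with $g(0)=0$. Since $\hat X=(1-e^{-i\xi})\hat W$,

$$\sum_c\|QW_c\|^2\ge\sum_{\xi\ne0}b(\xi)\omega(\xi)\ge\tau(p-r)-\sum_\xi B(\xi)g(\xi). \tag{10}$$

We have $g=\tau-\omega$ on the arc $[\pi q/P,\,2\pi-\pi q/P)$, and $g=0$ elsewhere. Every coset of $\frac{2\pi}P\mathbb Z$ meets this arc in exactly $P-q$ points. They have the form $\xi_m+a$, where

$$\xi_m=\frac{\pi(q+1+2m)}P,\qquad 0\le m<P-q,\qquad |a|\le\frac\pi P.$$

The function $a\mapsto\sum_m\omega(\xi_m+a)$ is convex. It is also even, because both $\omega$ and the set $\{\xi_m\}$ are symmetric about $\pi$. Its minimum is therefore $\sum_m\omega(\xi_m)=P^2\kappa_q$.

So $g$ sums to at most $\tau(P-q)-P^2\kappa_q$ over each coset. Since $B$ is constant on cosets,

$$\sum_\xi B(\xi)g(\xi)\le\frac pP\big(\tau(P-q)-P^2\kappa_q\big).$$

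Substituting into (10) gives

$$\sum_c\|QW_c\|^2\ge pP\kappa_q+\tau(pq/P-r)\ge pP\kappa_q.$$

Together with (9), this proves the bound.

**Step 4: Sharpness of (4).** Now $p=P$ and $q=r$. Let $\mathbf f(\xi)=(e^{-i\xi j})_{j=0}^{P-1}$ and $\Xi=\{\pi(r-1-2k)/P:0\le k<r\}$. The set $\Xi$ is symmetric, so the span of $\mathbf f(\Xi)$ has a basis of $r$ real vectors. Take these as Shapes, with least-squares Levels.

The set $\Gamma=\Xi\cup\{\xi_m\}$ is one full coset, and the vectors $\mathbf f(\xi)$, $\xi\in\Gamma$, are orthogonal. Thus $Q$ annihilates $\mathbf f(\Xi)$ and fixes each $\mathbf f(\xi_m)$. In both examples below, all $\mathrm{SN}_j$ are equal and $\hat W(0)=0$.

*Even $r$.* Take $y_t=(-1)^{\lfloor t/P\rfloor}$ with $n$ even. Then $\hat X$ is supported on $\Gamma$, where $\hat X(\xi)$ is a multiple of $\mathbf f(\xi)$ and $B=1$. The left side of (4) equals $P^{-2}\sum_m\omega(\xi_m)=\kappa_r$.

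*Odd $r$.* Take $y_t=\cos\epsilon t$ with $\epsilon=2\pi/N$ and $n\ge3$. Then $\hat X$ is supported on $\Gamma\pm\epsilon$. For $\xi\in\Gamma$, the vector $\hat X(\xi\pm\epsilon)$ is a multiple of $\mathbf f(\xi)$, and $B(\xi\pm\epsilon)=1/2$. The left side of (4) equals

$$\frac1{2P^2}\sum_m\big[\omega(\xi_m+\epsilon)+\omega(\xi_m-\epsilon)\big],$$

which tends to $\kappa_r$ as $n\to\infty$.

The two examples satisfy $y_t=-y_{t-P}$ and $y_t=2\cos(\epsilon)y_{t-1}-y_{t-2}$, respectively. Their least-squares Levels are therefore linear functions of the last $P$ observations. ∎

## Appendix B: Proof of Theorem 2

Let $x_t=n^{-1/2}(y_{t+\ell P})_{\ell=0}^{n-1}$. The vector $x_{t+P}$ is a cyclic shift of $x_t$. Hence $a_t=\|x_t\|$ depends only on the phase, and it is positive under either hypothesis of the theorem.

Let $\delta(t,t')$ be the sine of the angle between $x_t$ and $x_{t'}$. It equals $2^{-1/2}$ times the Frobenius distance between the projections onto the two lines, so it satisfies the triangle inequality. Also,

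$$\delta(t+P,t'+P)=\delta(t,t'),\qquad \mathrm{AR}_j=a_j^2\,\delta(j,j+P)^2.$$

The matrix $G_c=\mathbf M_c\mathbf M_c^\top/n$ is the Gram matrix of $(x_t)_{t\in I_c}$. Its trace is $T=\sum_ja_j^2$ for every $c$. Its top eigenvalue $\lambda_c$ satisfies

$$T^2-\lambda_c^2\ge T^2-\|G_c\|_F^2=\sum_{t,t'\in I_c}a_t^2a_{t'}^2\,\delta(t,t')^2.$$

Fix an ordered pair of phases $(j,j+d)$ with $1\le d<P$. Of the $P$ cuts, $P-d$ contribute $\delta(j,j+d)^2$ for this pair, and the other $d$ contribute $\delta(j+d,j+P)^2$. By (1) and the triangle inequality,

$$\frac1P\sum_{c=0}^{P-1}(T^2-\lambda_c^2)\ge\sum_j\sum_{d=1}^{P-1}u_d(1-u_d)\,a_{j+d}^2\,\mathrm{AR}_j. \tag{11}$$

For standardized phases, $a_j=1$, $T=P$, $\lambda_c=Pr_1(c)$ and $\mathrm{AR}_j=1-\rho_j^2$. Then (11) is (6).

For the floor, rescale the phases so that every $\mathrm{AR}_j=1$. The right side of (11) becomes $2P\kappa_1T$. The forecasts (5) from origins of one phase form a matrix of rank at most 1. By Eckart–Young and $T^2-\lambda_c^2\le2T(T-\lambda_c)$,

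$$\sum_j\mathrm{MSE}_j\ge\frac1P\sum_{c=0}^{P-1}(T-\lambda_c)\ge P\kappa_1.$$

The cosine example of Appendix A with $r=1$ shows sharpness, because there $\mathrm{AR}_j/\mathrm{SN}_j=\cos^2(\pi/n)\to1$. ∎

## Appendix C: Proof of Lemma 2

A diagonal unitary map rotates all the points, so assume $\zeta_0=1$. Write $\zeta_k=e^{2ia_k}$. We may assume $\sin Pa_k\ne0$ for $1\le k\le r$, since otherwise the right side vanishes.

**Step 1: The case $r=1$.** Apply Lemma 1 to $z_t=e^{2iat}$ when $e^{2ia}$ is a root of unity, and extend by continuity. This gives

$$1-\frac{\sin^2Pa}{P^2\sin^2a}\ge4\kappa_1\sin^2Pa,$$

which is the inequality for $r=1$. Rearranging it, with $\beta=P^2/3$,

$$\frac{P^2\sin^2a}{\sin^2Pa}\ge1+\frac{P^2-1}3\sin^2a\ge\cos^2a+\beta\sin^2a. \tag{12}$$

**Step 2: A test polynomial.** Put $d=P-1-r$ and

$$\phi(t)=\binom{t+r}r\binom{P-1-t}r,\qquad \Phi(z)=\sum_{t=0}^d\phi(t)z^t.$$

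Then $\Phi(z)$ is the coefficient of $w^d$ in $((1-w)(1-zw))^{-r-1}$. Consequently,

$$\Phi(1)=\binom{P+r}{2r+1},\qquad \Phi(e^{2ix})=e^{idx}C_d^{(r+1)}(\cos x),$$

where $C_d^{(r+1)}$ is the Gegenbauer polynomial.

The polynomial $\phi$ has degree $2r$ and leading coefficient $(-1)^r/r!^2$. It vanishes at the $r$ integers on either side of $\{0,\dots,d\}$, so it agrees with the coefficient sequence of $\Phi$ on $-r\le t\le d+r$. The central $2r$-th difference of that sequence is therefore $(-1)^r\binom{2r}r$ on $\{0,\dots,d\}$.

Write $\|\cdot\|$ for the Euclidean norm of the coefficients of a polynomial. Summation by parts gives

$$\|(1-z)^r\Phi\|^2=\binom{2r}r\Phi(1). \tag{13}$$

Note also that $\gamma_r=\Phi(1)\big/\big(\binom{2r}rP^{2r+1}\big)$.

**Step 3: A moment recurrence.** Let $r\ge2$, so that $P\ge3$ and $\beta\ge3$. Put $R=r(r+1)$. The function $U(x)=\sin^{r+1}x\;C_d^{(r+1)}(\cos x)$ satisfies Gegenbauer's equation in normal form (Szegő, 1975, §4.7):

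$$U''+\Omega U=0,\qquad \Omega=P^2-R\csc^2x.$$

Let $x\in(0,\pi)$ be random, with density proportional to $U^2\csc^2x$. This is proportional to $|(1-z)^r\Phi(z)|^2$ at $z=e^{2ix}$. Put $Z=\cot x$ and $m_k=\mathbb EZ^{2k}$. These moments are finite for $k\le r$. The odd moments of order below $2r$ vanish by the symmetry $x\mapsto\pi-x$.

The square $w=U^2$ satisfies $w'''+4\Omega w'+2\Omega'w=0$. Multiply by $g=\cot^\ell x$, where $\ell=2k-1$ and $1\le k\le r$, and integrate by parts. At distance $\varepsilon$ from the endpoints, the boundary terms are $O(\varepsilon^{2r+1-2k})$ and so vanish in the limit. Hence

$$\int_0^\pi w\,(g'''+4\Omega g'+2\Omega'g)\,dx=0.$$

Using $Z'=-(1+Z^2)=-\csc^2x$, we compute

$$-\frac{g'''+4\Omega g'+2\Omega'g}{\csc^2x}=\ell(\ell-1)(\ell-2)Z^{\ell-3}+\ell(4P^2-4R+2\ell^2)Z^{\ell-1}-(\ell+1)\big(4R-\ell(\ell+2)\big)Z^{\ell+1}.$$

The right side therefore has mean zero, which reads

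$$k\big((2r+1)^2-4k^2\big)m_k=(2k-1)\big(2P^2-2R+(2k-1)^2\big)m_{k-1}+(k-1)(2k-1)(2k-3)m_{k-2}.$$

The last term is absent for $k=1$.

**Step 4: Bounding the moments.** Define

$$b_k=m_k\binom{2r}{2k}\Big/\binom rk=m_k\prod_{j=1}^k\frac{2r+1-2j}{2j-1}\ \ge0.$$

The recurrence becomes

$$k(2r+1+2k)\,b_k=\big(2P^2-2R+(2k-1)^2\big)b_{k-1}+(k-1)(2r+3-2k)\,b_{k-2}.$$

We have $b_0=1$ and $b_1\le2P^2/7\le\beta$.

For $2\le k\le r$, the coefficient on the left is at least 18 and exceeds the coefficient of $b_{k-2}$. The coefficient of $b_{k-1}$ is at most $2P^2+2r^2\le12\beta$. So $b_k\le\frac23\beta b_{k-1}+b_{k-2}$. Since $\beta\ge3$, induction gives $b_k\le\beta^k$. By (12),

$$\mathbb E(\cos a-Z\sin a)^{2r}=\sum_{k=0}^r\binom rkb_k\cos^{2r-2k}a\,\sin^{2k}a\le\Big(\frac{P^2\sin^2a}{\sin^2Pa}\Big)^r. \tag{14}$$

**Step 5: The inequality for $r\ge2$.** The polynomial $F(z)=\Phi(z)\prod_{k=1}^r(z-\zeta_k)$ has degree $P-1$. Its conjugated coefficient vector is orthogonal to $\mathbf v(\zeta_1),\dots,\mathbf v(\zeta_r)$. The squared distance in the lemma is therefore at least $|F(1)|^2/(P\|F\|^2)$.

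For $z=e^{2ix}$ we have $|z-\zeta_k|=|z-1|\,|\cos a_k-Z\sin a_k|$. Parseval, (13), Hölder's inequality and (14) give

$$\|F\|^2=\binom{2r}r\Phi(1)\ \mathbb E\prod_{k=1}^r(\cos a_k-Z\sin a_k)^2\le\binom{2r}r\Phi(1)\prod_{k=1}^r\frac{P^2\sin^2a_k}{\sin^2Pa_k}.$$

Since $|F(1)|^2=\Phi(1)^2\prod_k4\sin^2a_k$, the squared distance is at least $\gamma_r\prod_k4\sin^2Pa_k$. This is the claimed bound.

**Step 6: The limit.** Let $r\ge1$, and let distinct points $\zeta_0,\dots,\zeta_r$ tend to 1. Divided differences of $\mathbf v$ of order $k$ converge to $P^{-1/2}\big(\binom hk\big)_{h=0}^{P-1}$. So the span of $\mathbf v(\zeta_1),\dots,\mathbf v(\zeta_r)$ converges to the space $\mathcal P$ of polynomials in $h$ of degree below $r$.

Modulo that span, the divided difference of order $r$ equals $\mathbf v(\zeta_0)/\prod_k(\zeta_0-\zeta_k)$. Therefore

$$\frac{\operatorname{dist}^2}{\prod_k|\zeta_0^P-\zeta_k^P|^2}\longrightarrow P^{-2r-1}\operatorname{dist}^2\Big(\binom hr,\mathcal P\Big).$$

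Let $f$ be the coefficient vector of $(1-z)^r\Phi$. It is orthogonal to $\mathcal P$, because that polynomial has an $r$-fold zero at 1. On $0\le h<P$ it is the $r$-th backward difference of $\phi$, so it equals $(-1)^r\binom{2r}r\binom hr$ modulo $\mathcal P$. By (13), the limit is $P^{-2r-1}\|f\|^2/\binom{2r}r^2=\gamma_r$. ∎

## Appendix D: Proof of Theorem 3

We use the following result (Lyons, 2003; see Lyons, 2014, Theorem 2.7 and the paragraph before it).

> Let $E$ be a finite set, and let $H\subseteq\mathbb C^E$ be a subspace with basis $f_1,\dots,f_m$. Define a probability measure on the $m$-element subsets $A\subseteq E$ by $\mathbf P^H(A)=|\det(f_k(\zeta))_{k\le m,\,\zeta\in A}|^2/\det(\langle f_k,f_l\rangle)_{k,l\le m}$. If $H\subseteq H'$, there is a coupling of $A\sim\mathbf P^H$ and $A'\sim\mathbf P^{H'}$ with $A\subseteq A'$ almost surely.

**Step 1: Two ratios of determinants.** Write $y_t=\sum_{\zeta\in E}\alpha_\zeta\zeta^t$, where $E$ is a set of $N$-th roots of unity and $\mu_\zeta=|\alpha_\zeta|^2>0$. For $A\subseteq E$, let $\mu_A=\prod_{\zeta\in A}\mu_\zeta$, and let $G(A)$ be the Gram determinant of $(\mathbf v(\zeta))_{\zeta\in A}$. Define

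$$V(A)=\prod_{\{\zeta,\zeta'\}\subseteq A}|\zeta^P-\zeta'^P|^2,\qquad s_m=\sum_{|A|=m}\mu_AG(A),\qquad D_m=\sum_{|A|=m}\mu_AV(A).$$

The second-moment matrix of the windows $(y_{c+1},\dots,y_{c+P})$, divided by $P$, is $\sum_\zeta\mu_\zeta\mathbf v(\zeta)\mathbf v(\zeta)^*$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues. By Cauchy–Binet, $s_m$ is their $m$-th elementary symmetric polynomial.

The largest of any $r+1$ indices exceeds $r$, so $s_{r+1}\le s_r\sum_{k>r}\lambda_k$. By Eckart–Young, $\mathrm{MSE}\ge\sum_{k>r}\lambda_k$. Hence

$$s_r\,\mathrm{MSE}\ge s_{r+1}. \tag{15}$$

By Parseval, $\mathrm{SAR}(r)$ is the minimum of $\sum_\zeta\mu_\zeta|\chi(\zeta^P)|^2$ over monic polynomials $\chi$ of degree $r$. Complex coefficients do not lower this minimum, because $y$ is real.

If $\zeta^P$ takes at most $r$ values on $E$, then $\mathrm{SAR}(r)=0$ and there is nothing to prove. Otherwise $s_r$, $D_r$ and $D_{r+1}$ are positive. By Cauchy–Binet, $D_m$ is the Gram determinant of the vectors $f_k=(\sqrt{\mu_\zeta}\,\zeta^{kP})_{\zeta\in E}$, $0\le k<m$. Thus $\mathrm{SAR}(r)=D_{r+1}/D_r$. By (15), it remains to show that

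$$\frac{s_{r+1}}{D_{r+1}}\ge\gamma_r\frac{s_r}{D_r}. \tag{16}$$

**Step 2: Coupling.** Both sides of (16) are continuous in the positions of the points of $E$ on the unit circle. By a small perturbation, we may therefore assume that the values $\zeta^P$ are distinct. Then $V(A)>0$ for all $A$.

The subspace $H_m=\operatorname{span}(f_0,\dots,f_{m-1})$ has $\mathbf P^{H_m}(A)=\mu_AV(A)/D_m$. So $s_m/D_m$ is the mean of $G/V$ under this law.

Since $H_r\subset H_{r+1}$, we can couple the two laws so that $A'=A\cup\{\zeta_0\}$ for a random point $\zeta_0\notin A$. By Lemma 2,

$$\frac{G(A')}{G(A)}=\operatorname{dist}^2\big(\mathbf v(\zeta_0),\operatorname{span}\mathbf v(A)\big)\ge\gamma_r\prod_{\zeta\in A}|\zeta_0^P-\zeta^P|^2=\gamma_r\frac{V(A')}{V(A)}.$$

That is, $G(A')/V(A')\ge\gamma_rG(A)/V(A)$ almost surely. Taking expectations gives (16).

**Step 3: Sharpness.** Let $n$ be large and $\epsilon=2\pi/N$. Put $A=\{e^{i\epsilon(r-1-2k)}:0\le k<r\}$ and $\zeta_0=e^{i\epsilon(r+1)}$. For $M>0$, consider the real record

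$$y_t=M\sum_{\zeta\in A}\zeta^t+\zeta_0^t+\bar\zeta_0^{\,t}.$$

The set $A$ is closed under conjugation, so $\operatorname{span}\mathbf v(A)$ has a basis of $r$ real Shapes. With least-squares Levels,

$$\mathrm{MSE}=2\operatorname{dist}^2\big(\mathbf v(\zeta_0),\operatorname{span}\mathbf v(A)\big)$$

for every $M$.

As $M\to\infty$, the optimal monic polynomial $\chi$ is $O(1/M)$ at the $r$ distinct points $\zeta^P$, $\zeta\in A$. It therefore converges to the monic polynomial with those roots, and

$$\mathrm{SAR}(r)\to2\prod_{\zeta\in A}|\zeta_0^P-\zeta^P|^2.$$

Now let $n\to\infty$. By the last statement of Lemma 2, the ratio $\mathrm{MSE}/\mathrm{SAR}(r)$ tends to $\gamma_r$. ∎
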